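# Near-Minimax Local Differential Privacy for Decentralized Online Stochastic Optimization without Convex Losses

Claude

*Autonomous unpublished manuscript*

***Abstract*—Chen and Wang showed that networked agents can learn from streaming data with a finite local-differential-privacy budget over an infinite horizon, with mean-square error $\mathcal O(t^{-\beta})$ for an exponent $\beta<1/2$. Their theorem asks for strong convexity of the global objective only, so the losses and the local objectives may be nonconvex. We determine the cost of pure privacy in this setting up to logarithmic factors. For $m$ agents, dimension $n$, budget $\epsilon\le1$, $\ell_1$ gradient bound $d$ and modulus $\mu$, a single-pass algorithm has mean-square error**

$$\frac{d^2}{\mu^2}\,\tilde{\mathcal O}\Big(\frac1{mt}+\min\Big\{1,\frac1{\sqrt m\,\epsilon t},\frac n{m\epsilon^2t^2}\Big\}\Big),$$

**plus optimization terms that involve neither $\epsilon$ nor $n$. We prove a matching lower bound for all interactive protocols. The privacy term is free of the condition number. The result extends to unequal budgets and to a class of nonconvex global objectives. The algorithm pairs temporally correlated noise with a damping term matched to the noise covariance, and its analysis rests on a time-reversal identity.**

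***Index Terms*—Decentralized stochastic optimization, local differential privacy, minimax rate, correlated noise.**

## I. Introduction

In decentralized online learning, $m$ agents use their own data streams to solve

$$\min_{\theta\in\mathbb R^n}F(\theta)=r(\theta)+\frac1m\sum_{i=1}^mf_i(\theta),\qquad f_i(\theta)=\mathbb E_{\xi\sim\mathcal D_i}[l(\theta,\xi)].\tag{1}$$

The distributions $\mathcal D_i$ are unknown and may differ, and $r$ is a known regularizer. Messages can reveal training data, so each agent requires local differential privacy (LDP) for everything it ever sends.

Chen and Wang [1] meet this requirement with a finite pure-privacy budget. For strongly convex $F$, they prove a mean-square error of $\mathcal O(t^{-\beta})$, where $\beta=\min\{\frac{3-3v}2,\,2\varsigma-\frac{v+1}2\}$ and $\frac12<\varsigma<v<1$. The two entries of this minimum sum to less than one, so $\beta<1/2$. Finite infinite-horizon budgets have also been obtained through growing sample sizes [2] and, for $(0,\delta)$-privacy, through quantization [3].

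The sharpest related bounds assume that every loss $l(\cdot,\xi)$ is convex. For heterogeneous agents with a Euclidean gradient bound and $(\epsilon,\delta)$-privacy, Lowy and Razaviyayn [4] obtain a privacy term of order $\sqrt{L/\mu}\;n\ln(1/\delta)/(m\epsilon^2t^2)$, where $L$ is the smoothness constant. Gao *et al.* [5] reach the optimal convex rate in that model by using the stability of regularized empirical risk minimization, which relies on convex losses. With a trusted curator and pure privacy, Ghazi *et al.* [6] study $\ell_1$-bounded gradients. Their nearly dimension-free excess risk has order $(\epsilon t)^{-1/3}$, against a lower bound of order $(\epsilon t)^{-1/2}$. Lowy [7] treats heavy-tailed convex losses under pure privacy. Lower bounds for federated estimation under other privacy notions appear in [8], [9].

These results do not determine the attainable error in the setting of [1], where privacy is pure, nobody is trusted, and only the network-wide objective is well behaved. We make three contributions.

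- We give a single-pass algorithm that is $\epsilon_i$-LDP for each agent $i$ over the infinite horizon. For smooth $F$, the leading term of its error has order $1/(mt)$.
- We bound its privacy cost by a quantity that contains no smoothness constant and stays small in high dimension. No loss or local objective needs to be convex. The global objective only needs to be quasar-convex with quadratic growth.
- We show that this privacy cost is optimal up to logarithmic factors, in every dimension and for all budgets $\epsilon_1,\dots,\epsilon_m\le1$.

Several ingredients come from earlier work. Dyadic noise goes back to [10], [11] and is used for optimization in [12]. Matching damping to noise is the fluctuation–dissipation principle [13], and our time-reversal identity is a discrete relative of the work identities in [14], [15]. Querying gradients at averaged points follows [16]. Exponentially distributed step lengths follow [17], [18]. Our filter is the play operator of hysteresis theory [19], analyzed by an $\ell_1$–$\ell_\infty$ estimate like the one used for mean estimation in [6]. To our knowledge, the published literature does not use time reversal to control privacy noise in this way.

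Sec. II states the model and Sec. III the algorithm. Sec. IV bounds the error. Sec. V proves privacy and the lower bound, and Sec. VI concludes. The longer proofs are in the Appendix.

*Notations:* We write $[m]=\{1,\dots,m\}$ and use $\|\cdot\|$ for the Euclidean norm. Norms and inner products of sequences and arrays are taken over all scalar entries. $\mathrm{Lap}(1)$ has density $\frac12e^{-|x|}$. We set $\ell_t=\ln(3mnt)$, and $\tilde{\mathcal O}$ hides powers of $\ell_t$. The letter $C$ denotes constants that depend only on $\alpha$ in Assumption 4. They are absolute when $F$ is strongly convex.

## II. Preliminaries and Problem Formulation

### A. Local differential privacy

In a *protocol*, each message is drawn from a distribution determined by the sender's data and the earlier messages. This covers agents that store independent private randomness, which can be integrated out. The *transcript* is the list of all messages.

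**Definition 1.** *(Adjacency) Two data streams of an agent are adjacent if they differ at exactly one time instant.*

**Definition 2.** *(LDP) A protocol is $\epsilon_i$-LDP for agent $i$ if, for all adjacent streams $\mathcal S,\mathcal S'$ of agent $i$, all streams of the other agents, and every measurable set $\mathcal A$ of infinite transcripts,*

$$\mathbb P_{\mathcal S}[\mathcal A]\le e^{\epsilon_i}\,\mathbb P_{\mathcal S'}[\mathcal A].\tag{2}$$

Our algorithm satisfies (2) whatever the other agents send, so it also satisfies the definition in [1]. The budgets are public, and the agents are numbered so that $0<\epsilon_1\le\dots\le\epsilon_m$.

### B. Decentralized online stochastic optimization

At each time $t=1,2,\dots$, agent $i$ acquires one data-point $\xi^i_t$ and may send one message to each neighbor. It maintains an estimate $\theta^i_t$.

**Assumption 1.** *Each $l(\cdot,\xi)$ is continuously differentiable, with $\|\nabla l(\theta,\xi)\|_1\le d$ for all $\theta$ and $\xi$. The gradient of $r$ is $L_r$-Lipschitz.*

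**Assumption 2.** *The data-points $\xi^i_t\sim\mathcal D_i$ are independent, and $\mathbb E\|\nabla l(\theta,\xi_t^i)-\nabla f_i(\theta)\|^2\le\kappa^2$ for all $\theta$.*

By Assumption 1, one may always take $\kappa=d$.

**Assumption 3.** *The communication graph is undirected and connected, and its diameter is at most the integer $\Delta\ge1$.*

**Assumption 4.** *There are $\theta^*\in\mathbb R^n$, $\mu>0$ and $\alpha\in(0,1]$ such that, with $F^*=F(\theta^*)$,*

$$\frac1\alpha\langle\nabla F(\theta),\theta-\theta^*\rangle\ \ge\ F(\theta)-F^*\ \ge\ \frac\mu2\|\theta-\theta^*\|^2\qquad\text{for all }\theta.\tag{3}$$

Every $\mu$-strongly convex $F$ satisfies (3) with $\alpha=1$. The first inequality is called quasar-convexity [20], and it allows $F$ to be nonconvex.

**Remark 1.** In [1], the gradient bound and strong convexity are both imposed on all of $\mathbb R^n$, which no function satisfies. We therefore exempt the data-independent term $r$ from the bound. An example is the ridge term in the logistic-regression experiment of [1]. Letting $\|\theta\|\to\infty$ in (3) shows that $L_r\ge\mu$.

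The cost of privacy will be measured by

$$\Psi_t=\max_{p\in[m]}\ \frac{p^2}{m^2}\min\Big\{1,\ \frac1{\sqrt p\,\epsilon_pt},\ \frac n{p\,\epsilon_p^2t^2}\Big\}.\tag{4}$$

For equal budgets, the maximum is attained at $p=m$.

## III. Locally Differentially Private Algorithm Design

The algorithm runs in epochs of doubling length. An epoch has $K=2^J$ steps, numbered $k=0,\dots,K-1$. Each step lasts $2\Delta$ time instants, so the epoch has length $T=2\Delta K$. Put $H=J+1$.

*Noise distribution.* Let $\pi_K$ be the density of the sum of two independent variables. The first, called the Gaussian part, is standard normal. The second is $\mathrm{Lap}(1)$ with probability $1/K$ and zero otherwise.

**Lemma 1.** *(i) The function $\ln\pi_K$ is $\lambda_K$-Lipschitz, where $\lambda_K=4+\sqrt{2\ln K}$.*

*(ii) Let $X=\sum_jc_j\vartheta_j$ with independent $\vartheta_j\sim\pi_K$, and let $\omega=2(\sum_jc_j^2)^{1/2}>0$. Then $\mathbb Ee^{|X|/\omega}\le4$.*

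*Proof.* See Appendix A. □

*Noise correlation and damping.* A *sequence* $v=(v_0,\dots,v_{K-1})$ has entries in $\mathbb R^n$ and is extended by zero to other indices. An *array* $\phi=(\phi_{j,k})$ has an entry in $\mathbb R^n$ for each $j\in\{0,\dots,J\}$ and each multiple $k$ of $2^j$ with $-2^j\le k<K$. It has at most $3K$ entries. With $\mathcal J_k=\{j\in\{0,\dots,J\}:2^j\text{ divides }k\}$, define

$$(B\phi)_k=\sum_{j\in\mathcal J_k}(\phi_{j,k}-\phi_{j,k-2^j}),\qquad(\Gamma v)_k=\sum_{j\in\mathcal J_k}(v_k-v_{k-2^j}).\tag{5}$$

The map $B$ will shape the noise, and the lower triangular map $\Gamma$ will damp the iterates.

A *dyadic block* is a set $I=\{k,\dots,k+2^j-1\}\subseteq\{0,\dots,K-1\}$ with $j\in\mathcal J_k$. Each index lies in $H$ dyadic blocks. We write $v(I)=\sum_{k\in I}v_k$.

**Lemma 2.** *(i) $\Gamma+\Gamma^\top=BB^\top$.*

*(ii) $B$ has a linear right inverse $S$ with $\|Sv\|_1\le H\|v\|_1$.*

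*(iii) The norm defined by $\|v\|_*^2=\langle v,(BB^\top)^{-1}v\rangle$ satisfies*

$$\|B\phi\|_*\le\|\phi\|,\qquad\|v\|_*^2\le\sum_{I\text{ dyadic}}\|v(I)\|^2,\qquad\|\Gamma v\|_*^2\le H\|v\|^2.$$

*If $v_0=\dots=v_{K-1}$, then $\|\Gamma v\|_*^2\le H\|v_0\|^2$.*

*Proof.* See Appendix A. □

*Releases.* In step $k$, all agents know a query point $x_k$. Agent $i$ computes the average $g^i_k$ of $\nabla l(x_k,\xi)$ over the $2\Delta$ data-points acquired just before the step. It releases

$$y^i_k=g_k^i+\sigma_i(B\vartheta^i)_k,\qquad\sigma_i=\frac{dH\lambda_K}{\Delta\epsilon_i}.\tag{6}$$

Here $\vartheta^i$ is a private array with independent scalar entries of density $\pi_K$, drawn afresh in each epoch.

*Aggregation.* For each $p\in\{1,2,4,\dots\}$ with $p\le m$, let $\mathcal G_p=\{p,\dots,2p-1\}\cap[m]$ and

$$y_k^{(p)}=\frac1m\sum_{i\in\mathcal G_p}y_k^i,\qquad s_p^2=\frac1{m^2}\sum_{i\in\mathcal G_p}\sigma_i^2,\qquad N_p=\sqrt p\,\epsilon_pT.$$

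The sums $y_k^{(p)}$ are collected along a breadth-first spanning tree and sent back down it, which takes at most $2\Delta$ instants. Every agent then computes $u_k^{(p)}$ by one of three rules.

1. If $N_p<1$, the group is *dropped*: $u_k^{(p)}=0$.
2. If $1\le N_p<n$, the group is *filtered*. Put $\omega_p=\sqrt{8H}\,s_p$, $h_p=4\omega_p\ln(2nK)$ and $U_{-1}=0$. Let $U_k$ be the Euclidean projection of $U_{k-1}$ onto the cube $\sum_{s\le k}y_s^{(p)}+[-h_p,h_p]^n$. Set $u_k^{(p)}=U_k-U_{k-1}$.
3. If $N_p\ge n$, the group is *kept*: $u^{(p)}_k=y_k^{(p)}$.

Let $\sigma^2$ be the sum of $s_p^2$ over the kept groups, and set

$$\eta=\frac{128}{\alpha\mu K},\qquad\tau^2=H\eta^2\sigma^2.\tag{7}$$

---

**Algorithm 1** Private decentralized online optimization with matched damping, for agent $i$

**Input:** a common initial estimate $\theta_0$, and the least power of two $K_0\ge1024L_r/(\alpha^2\mu)$.

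Starting at time $2\Delta$, run the following epoch for $K=K_0,2K_0,4K_0,\dots$

1. Let $\theta^\circ$ be the current estimate. Obtain the shared draws $z_0\sim\mathcal N(\theta^\circ,\tau^2I_n)$, $x_{-1}\sim\mathcal N(\theta^\circ,\tau^2K^{-2}I_n)$, and $\hat k$ uniform on $\{0,\dots,K-1\}$.
2. For $k=0,\dots,K-1$:
   - Obtain a shared exponential variable $a_k$ of mean one, and set
   $$x_k=z_k+e^{-\mu\eta a_k}(x_{k-1}-z_k).\tag{8}$$
   - Release (6), aggregate, and set $u_k=\nabla r(x_k)+\sum_pu_k^{(p)}$.
   - With $\bar z_k=\frac12(z_k+z_{k+1})-\theta^\circ$, determine $z_{k+1}$ from
   $$z_{k+1}=z_k-\eta u_k-\tfrac1H(\Gamma\bar z)_k.\tag{9}$$
3. Replace the current estimate by $x_{\hat k}$.

**Output at time $t$:** the current estimate $\theta_t^i$.

---

The shared draws use fresh, independent randomness. The root of the tree attaches this randomness to its broadcasts. The root is an ordinary agent and is not trusted.

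**Remark 2.** In (9), $z_{k+1}$ has the scalar coefficient $1+|\mathcal J_k|/(2H)$, so the update is explicit. Each data-point is used for one gradient evaluation. An agent stores $\mathcal O(\Delta)$ data-points and $\mathcal O(\ell_t)$ vectors, and a message carries $\mathcal O(\ln(2m))$ vectors. Unlike [1], the algorithm uses a spanning tree in place of a mixing matrix.

## IV. Optimization Accuracy and Convergence Speed Analysis

### A. Optimization accuracy analysis

Fix an epoch and let $g_k=\nabla r(x_k)+\frac1m\sum_ig_k^i$. Decompose the update direction as

$$\eta u_k=\eta g_k+\eta\zeta_k+\nu_k.\tag{10}$$

Here $\nu/\eta$ is the contribution of the Gaussian parts of the noise in the kept groups. Thus $\nu$ is a centered Gaussian sequence with covariance $\eta^2\sigma^2BB^\top$. The sequence $\zeta$ collects all remaining errors.

The next lemma is the main step. Although $\nu$ has $nK$ degrees of freedom, its total effect is only of order $n\tau^2\ln K$. The proof uses neither convexity nor smoothness of the losses.

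**Lemma 3.** *In every epoch,*

$$\begin{aligned}2\eta\sum_{k=0}^{K-1}\mathbb E\langle g_k,z_k-\theta^*\rangle\le{}&4\,\mathbb E\|\theta^\circ-\theta^*\|^2+\mathbb E\|x_{K-1}-\theta^*\|^2+2\eta^2\sum_{k=0}^{K-1}\mathbb E\|g_k\|^2\\&+3H\eta^2\,\mathbb E\|\zeta\|_*^2+2n\tau^2(\ln K+\mu\eta K).\end{aligned}\tag{11}$$

*Proof.* See Appendix B. □

The last two terms of (11) are controlled by (4).

**Lemma 4.** *In an epoch of length $T$,*

$$\mathbb E\|\zeta\|_*^2\le C\ell_T^6K^2d^2\Psi_T,\qquad n\sigma^2\le C\ell_T^4K^2d^2\Psi_T.$$

*Proof.* See Appendix C. □

**Theorem 1.** *Let Assumptions 1–4 hold, and let $L$ be a Lipschitz constant of $\nabla F$, with $L=\infty$ allowed. For every agent $i$ and every $t\ge1$, Algorithm 1 satisfies*

$$\begin{aligned}\frac\mu2\mathbb E\|\theta_t^i-\theta^*\|^2\le\mathbb EF(\theta^i_t)-F^*\le{}&\frac C\mu\Big(\frac{\kappa^2}{mt}+d^2\ell_t^7\Psi_t\Big)+\frac{Cd^2\Delta}{\mu t}\min\Big\{1,\Big(\frac{L\Delta}{\mu t}\Big)^2\Big\}\\&+C\big(F(\theta_0)-F^*\big)\Big(\frac{L_r\Delta}{\mu t}\Big)^3.\end{aligned}\tag{12}$$

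*Proof.* See Appendix D. □

The budgets and the dimension enter (12) only through $\ell_t^7\Psi_t$. The algorithm does not use $L$. A general convex objective can be handled by regularization.

**Corollary 1.** *Let Assumptions 1–3 hold with $r=0$. Suppose that $F$ is convex and has a minimizer $\theta^*$ with $\|\theta^*-\theta_0\|\le R$. For any prescribed $t\ge\Delta$, Algorithm 1 with a suitable ridge term gives*

$$\mathbb EF(\theta^i_t)-F(\theta^*)\le CdR\sqrt{\ell_t^7\Psi_t+\Delta/t}.$$

*Proof.* Put $\mathcal E=d^2(\ell_t^7\Psi_t+\Delta/t)$ and $\mu=\sqrt{\mathcal E}/R$. Apply Theorem 1 to $F+\frac\mu2\|\cdot-\theta_0\|^2$, with $\alpha=1$, $L_r=\mu$ and $\kappa=d$. The initial gap is at most $d^2/(2\mu)$, so the right side of (12) is at most $C\mathcal E/\mu$. Removing the ridge term costs at most $\mu R^2/2$. □

### B. Discussion on convergence speed

We compare (12) with earlier bounds for equal budgets $\epsilon$.

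(i) For a fixed smooth problem, the mean-square error is at most $C\kappa^2/(\mu^2mt)+\tilde{\mathcal O}(t^{-2})$. The exponent $\beta<1/2$ of [1] is replaced by $1$, with a linear speedup in $m$.

(ii) The privacy term is at most $\tilde{\mathcal O}(nd^2/(\mu^2m\epsilon^2t^2))$. Under Assumption 1, this removes the factor $\sqrt{L/\mu}$ from the single-pass bound of [4]. Relative to [4] and [5], it also dispenses with $\delta>0$ and with convexity of the losses.

(iii) The privacy term is also at most $\tilde{\mathcal O}(d^2/(\mu^2\sqrt m\,\epsilon t))$, in which $n$ appears only inside logarithms. In Corollary 1, this corresponds to the exponent $1/2$ in place of the exponent $1/3$ in [6].

(iv) We do not claim that the last two terms of (12) are optimal. They account for the number of communication rounds and for the initial point.

## V. Local Differential Privacy Analysis

**Theorem 2.** *Under Assumption 1, Algorithm 1 is $\epsilon_i$-LDP for every agent $i$ over the infinite horizon. This remains true if the other agents deviate from the algorithm.*

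*Proof.* Condition on the shared randomness and on the data and randomness of the other agents. The transcript is then a function of agent $i$'s releases, and each query point is a function of its earlier releases.

Let $\Pi$ be the density of $\sigma_iB\vartheta^i$ in a given epoch. Up to a constant factor,

$$\Pi(v)=\int_{\ker B}\pi_K^{\otimes}(Sv/\sigma_i+\phi)\,d\phi,$$

where $\pi_K^\otimes$ is the product density on arrays. Lemmas 1-(i) and 2-(ii) give

$$|\ln\Pi(v)-\ln\Pi(v')|\le\frac{H\lambda_K}{\sigma_i}\|v-v'\|_1.\tag{13}$$

Given the earlier epochs, the releases $y$ of this epoch have density $\Pi(y-g^i(y))$, because $g_k^i$ depends on $y$ only through $y_0,\dots,y_{k-1}$.

Compare two adjacent streams at the same values of all releases. Their gradients agree except in one step of one epoch, where they differ by at most $d/\Delta$ in $\ell_1$ norm. By (6) and (13), the joint densities over any finite number of epochs have ratio at most $e^{\epsilon_i}$.

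The events satisfying (2) form a monotone class containing all finite-horizon events. Hence (2) holds for all events. Averaging over the conditioning completes the proof. □

The estimates $\theta_t^i$ are functions of the transcript, so they can be published at no further cost. We next show that $\Psi_t$ is unavoidable.

**Theorem 3.** *Let $\epsilon_m\le1$, $r(\theta)=\frac\mu2\|\theta\|^2$ and $l(\theta,\xi)=-d\langle\xi,\theta\rangle$, where $\xi$ is zero or a signed coordinate vector. Consider any protocol that is $\epsilon_i$-LDP for each $i$, and any estimate $\hat\theta$ computed from its messages up to time $t$. There are distributions $\mathcal D_1,\dots,\mathcal D_m$ for which*

$$\mathbb E\|\hat\theta-\theta^*\|^2\ge\frac{d^2}{256\mu^2}\max\Big\{\frac1{mt},\Psi_t\Big\}.$$

*For $m\ge2$, this holds even if $\hat\theta$ also uses the raw data of agent $m$.*

*Proof.* See Appendix E. □

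**Corollary 2.** *Let $\epsilon_m\le1$, $r(\theta)=\frac\mu2\|\theta\|^2$, $\kappa=d$ and $L\in[\mu,\infty]$. Let $\mathcal R_t$ be the minimax mean-square error of LDP protocols at time $t$, over problems satisfying Assumptions 1–4 with $L$-Lipschitz $\nabla F$. For $t\ge\sqrt m\,\Delta^{3/2}L/\mu$,*

$$\frac{d^2}{512\mu^2}\Big(\frac1{mt}+\Psi_t\Big)\le\mathcal R_t\le\frac{Cd^2}{\mu^2}\Big(\frac1{mt}+\ell_t^7\Psi_t\Big).$$

*For every $L$ and every $t\ge\Delta$, the same bounds hold with $\Delta/t$ in place of $1/(mt)$ on the right.*

*Proof.* The problems in Theorem 3 belong to this class, which gives the lower bound. For the upper bound, take $\theta_0=0$ in Theorem 1, so that $F(\theta_0)-F^*\le d^2/(2\mu)$. The last two terms of (12) are at most $Cd^2/(\mu mt)$ in the first range of $t$, and at most $Cd^2\Delta/(\mu t)$ in the second. □

On a fixed network, Corollary 2 determines the minimax error up to logarithmic factors, uniformly in the dimension, the budgets and the condition number.

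## VI. Conclusions

We have determined, up to logarithmic factors, the cost of pure local differential privacy in decentralized online optimization when structure is assumed only of the global objective. Nonconvex, ill-conditioned losses incur the same privacy cost as linear ones, and one pass over the data suffices. We have not optimized the power of the logarithm or the network-dependent terms, and the lower bound treats only $\kappa=d$. The stationarity result of [1] for general nonconvex objectives is not addressed here.

## Appendix

All iterates have finite second moments. This follows by induction, since $\|g_k\|$ grows at most linearly in $\|x_k\|$, the update (8) is a convex combination, and the noises are square integrable.

### A. Proofs of Lemmas 1 and 2

*Lemma 1-(i).* Let $\varphi$ be the standard normal density and $\psi$ its convolution with $\mathrm{Lap}(1)$. Then $\pi_K=(1-\frac1K)\varphi+\frac1K\psi$ and $|\psi'|\le\psi$. Jensen's inequality gives

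$$\psi(x)\ge\tfrac12e^{-|x|-\sqrt{2/\pi}}\ge\tfrac15e^{-|x|}.$$

For $|x|\le\lambda_K$, both components have logarithmic derivative at most $\lambda_K$ in absolute value, and hence so does $\pi_K$. For $|x|>\lambda_K$, we have $|x|(|x|-4)/2\ge\ln K$, so

$$\frac{|\pi_K'(x)|}{\pi_K(x)}\le1+\frac{K|x|\varphi(x)}{\psi(x)}\le1+2Ke^{2|x|-x^2/2}\le3.$$

*Lemma 1-(ii).* For $|s|<1$, we have $\mathbb Ee^{s\vartheta_j}\le e^{s^2/2}/(1-s^2)$. Since $\sum_j(c_j/\omega)^2=\frac14$, it follows that $\mathbb Ee^{\pm X/\omega}\le\frac43e^{1/8}<2$.

*Lemma 2-(i).* We have $(B^\top v)_{j,k}=v_k-v_{k+2^j}$. Therefore

$$\|B^\top v\|^2=\sum_j\sum_{k\in2^j\mathbb Z}\|v_k-v_{k+2^j}\|^2=2\sum_j\sum_{k\in2^j\mathbb Z}\langle v_k,v_k-v_{k-2^j}\rangle=2\langle v,\Gamma v\rangle.$$

*Lemma 2-(ii).* Let $v^{[j]}$ be the sequence that places $v(I)$ at the first index of each dyadic block $I$ of length $2^j$, and zero elsewhere.

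For each dyadic block of length $2^{j+1}$, with first index $k$ and right half $I$, set $(Sv)_{j,k}=-v(I)$. Set $(Sv)_{J,0}=\sum_kv_k$, and set all other entries to zero.

Under $B$, level $j<J$ of $Sv$ contributes $v^{[j]}-v^{[j+1]}$, and level $J$ contributes $v^{[J]}$. Thus $BSv=v^{[0]}=v$. The nonzero entries of $Sv$ are signed sums of $v$ over distinct dyadic blocks, so $\|Sv\|_1\le H\|v\|_1$.

*Lemma 2-(iii).* The first bound holds because $B^\top(BB^\top)^{-1}B$ is an orthogonal projection. Taking $\phi=Sv$ gives the second. For the third, $\Gamma v=B\phi$ with $\phi_{j,k}=v_k$, and $\|\phi\|^2\le H\|v\|^2$. If $v$ is constant, then $\Gamma v=(Hv_0,0,\dots,0)=B\phi$, where $\phi_{j,-2^j}=-v_0$ for each $j$ and all other entries vanish. □

### B. Proof of Lemma 3

Condition on $\theta^\circ$, the data, the variables $a_k$, and all private noise except the Gaussian parts in the kept groups. The trajectory is then a function of the independent Gaussian variables $x_{-1}$, $z_0$ and $\nu$. Moreover, $g_k$ is a fixed function of $x_k$, and $\zeta_k$ is a fixed function of $x_0,\dots,x_k$. Expectations are conditional until the end of the proof.

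*(a) An algebraic identity.* Define

$$b_k=z_{k+1}-z_k+\eta g_k,\qquad w_k=\tfrac12(z_{k+1}+z_k-\eta g_k)-\theta^*.$$

Then $2\langle b_k,w_k\rangle=\|z_{k+1}-\theta^*\|^2-\|z_k-\eta g_k-\theta^*\|^2$. Summing over $k$ gives

$$2\langle b,w\rangle=\|z_K-\theta^*\|^2-\|z_0-\theta^*\|^2+2\eta\sum_k\langle g_k,z_k-\theta^*\rangle-\eta^2\|g\|^2.\tag{14}$$

Let $c$ be the constant sequence with value $\theta^\circ-\theta^*$, so that $w=\bar z+c-\frac\eta2g$. By (9) and (10),

$$b+\tfrac1H\Gamma w=\chi-\nu,\qquad\text{where }\chi=-\eta\zeta+\tfrac1H\Gamma c-\tfrac\eta{2H}\Gamma g.$$

Define the *reversed noise* $\nu'=b-\frac1H\Gamma^\top w$. By Lemma 2-(i), the difference of $\chi-\nu$ and $\nu'$ is $\frac1HBB^\top w$. Their sum is $2b+\frac1H(\Gamma-\Gamma^\top)w$. Since $\Gamma-\Gamma^\top$ is skew-symmetric,

$$H\|\chi-\nu\|_*^2-H\|\nu'\|_*^2=2\langle b,w\rangle.\tag{15}$$

*(b) The cross term.* Suppose $\sigma>0$. Write $BB^\top=AA^\top$ with $A$ lower triangular in the time index. The entries of $A^{-1}\nu$ are independent centered Gaussian vectors, and they generate the same filtration as the entries of $\nu$.

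The vector $(A^{-1}\chi)_k$ is determined by $x_{-1},z_0,\nu_0,\dots,\nu_{k-1}$. It is therefore independent of $(A^{-1}\nu)_k$, which gives

$$\mathbb E\|\chi-\nu\|_*^2=\mathbb E\|\chi\|_*^2+\mathbb E\|\nu\|_*^2.\tag{16}$$

This also holds when $\sigma=0$. By Lemma 2-(iii),

$$H\|\chi\|_*^2\le3H\eta^2\|\zeta\|_*^2+3\|\theta^\circ-\theta^*\|^2+\tfrac34\eta^2\|g\|^2.\tag{17}$$

*(c) Time reversal.* Put $\mathcal Q(x,z,v)=\|x\|^2+\|z\|^2+H\|v\|_*^2$ and

$$V=\big(K(x_{-1}-\theta^\circ),\,z_0-\theta^\circ,\,\nu\big),\qquad V'=\big(x_{K-1}-\theta^*,\,z_K-\theta^*,\,\nu'\big).$$

We claim that

$$\mathbb E[\mathcal Q(V)-\mathcal Q(V')]\le2n\tau^2\Big(\ln K+\mu\eta\sum_ka_k\Big).\tag{18}$$

If $\sigma=0$, then $V=0$ and the claim is immediate. Otherwise, by (7), $V$ has density proportional to $e^{-\mathcal Q/(2\tau^2)}$.

Consider a map that multiplies one $\mathbb R^n$-component by a scalar $s\ne0$ and adds a measurable function of the other components. It is a bijection and, by Fubini's theorem, multiplies Lebesgue measure by $|s|^n$. We pass from $V$ to $V'$ by such maps in three stages. Write $\gamma_k=1+|\mathcal J_k|/(2H)$.

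1. Pass from $V$ to $(x_{-1},z_0,\dots,z_K)$. By (9), $z_{k+1}$ equals $-\nu_k/\gamma_k$ plus a function of $x_{-1},z_0,\dots,z_k$. The measure is multiplied by $K^{-n}\prod_k\gamma_k^{-n}$.
2. Replace $x_{-1}$ by $x_{K-1}$. By (8), the measure is multiplied by $\exp(-n\mu\eta\sum_ka_k)$.
3. Replace $z_0,\dots,z_{K-1}$, in this order, by $\nu'_0,\dots,\nu'_{K-1}$, and translate the other two components. Solving (8) backward expresses $x_k$, and hence $g_k$, through $x_{K-1},z_{k+1},\dots,z_{K-1}$. Since $\Gamma^\top$ is upper triangular, $\nu_k'$ equals $-\gamma_kz_k$ plus a function of $x_{K-1},z_{k+1},\dots,z_K$. The measure is multiplied by $\prod_k\gamma_k^n$.

The factors $\gamma_k$ cancel. Changing variables from $V$ to $V'$ gives

$$\mathbb E\exp\Big(\frac{\mathcal Q(V)-\mathcal Q(V')}{2\tau^2}\Big)=K^n\exp\Big(n\mu\eta\sum_ka_k\Big).$$

Jensen's inequality now proves (18).

*(d) Conclusion.* We have $\mathbb E\|z_0-\theta^*\|^2=\|\theta^\circ-\theta^*\|^2+\mathbb E\|z_0-\theta^\circ\|^2$. Combining this with (14)–(16), and dropping the term $-K^2\mathbb E\|x_{-1}-\theta^\circ\|^2$, we obtain

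$$\begin{aligned}2\eta\sum_k\mathbb E\langle g_k,z_k-\theta^*\rangle\le{}&\mathbb E[\mathcal Q(V)-\mathcal Q(V')]+\mathbb E\|x_{K-1}-\theta^*\|^2+\|\theta^\circ-\theta^*\|^2\\&+H\,\mathbb E\|\chi\|_*^2+\eta^2\mathbb E\|g\|^2.\end{aligned}$$

Insert (17) and (18) and average over the conditioning. Since $\mathbb Ea_k=1$, this gives (11). □

### C. Proof of Lemma 4

Write $\zeta=\sum_p\zeta^{(p)}$ according to the groups, and fix $p$. Put $\rho=dp/m$ and $g_k^{(p)}=\frac1m\sum_{i\in\mathcal G_p}g_k^i$. The group has at most $p$ members, each with budget at least $\epsilon_p$. Hence

$$\|g_k^{(p)}\|_1\le\rho,\qquad s_p\le\frac{2H\lambda_KK\rho}{N_p}\le\frac{C\ell_T^{3/2}K\rho}{N_p}.\tag{19}$$

We show that in all three cases

$$\mathbb E\|\zeta^{(p)}\|_*^2\le C\ell_T^4K^2\rho^2\min\{1,\,1/N_p,\,n/N_p^2\}.\tag{20}$$

*(a) Dropped group.* Here $\zeta^{(p)}=-g^{(p)}$. Lemma 2-(iii) gives

$$\|\zeta^{(p)}\|_*^2\le\sum_{j=0}^J\frac K{2^j}(2^j\rho)^2\le2K^2\rho^2.$$

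*(b) Kept group.* Here $\zeta^{(p)}=B\phi$, where $\phi$ collects the non-Gaussian parts of the noise. It has at most $3Kn$ centered scalar entries, each of variance $2s_p^2/K$. Thus $\mathbb E\|\zeta^{(p)}\|_*^2\le6ns_p^2$, and (19) gives (20).

*(c) Filtered group.* Let $P_k=\sum_{s\le k}g_s^{(p)}$ and $e_k=U_k-P_k$, with $e_{-1}=0$. Then $\zeta_k^{(p)}=e_k-e_{k-1}$. Define

$$W=\max_k\Big\|\sum_{s\le k}y_s^{(p)}-P_k\Big\|_\infty.$$

By construction, $\|e_k\|_\infty\le h_p+W$.

Suppose first that $W\le h_p$. Then $P_k$ lies in the $k$th cube, so each coordinate of $U_k$ lies between the corresponding coordinates of $U_{k-1}$ and $P_k$. Therefore

$$\|U_k-U_{k-1}\|_1+\|e_k\|_1=\|U_{k-1}-P_k\|_1\le\|e_{k-1}\|_1+\rho.$$

Summing gives $\|u^{(p)}\|_1\le K\rho$, and hence $\|\zeta^{(p)}\|_1\le2K\rho$. Every block sum has $\|\zeta^{(p)}(I)\|_\infty\le4h_p$. By Lemma 2-(iii),

$$\|\zeta^{(p)}\|_*^2\le4h_p\sum_I\|\zeta^{(p)}(I)\|_1\le8HK\rho h_p.$$

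If $W>h_p$, each of the fewer than $2K$ block sums has $\ell_\infty$ norm at most $4W$. In this case $\|\zeta^{(p)}\|_*^2\le32KnW^2$.

By (5), a partial sum of $B\vartheta^i$ telescopes to a signed sum of $2H$ distinct entries of $\vartheta^i$. Lemma 1-(ii) thus applies with $\omega=\omega_p$ to each of the $nK$ scalars in the definition of $W$. Using $x^2\mathbf 1\{x>y\}\le\frac94e^{x-y/2}$ for $x,y\ge0$, we obtain

$$\mathbb E\big[W^2\mathbf 1\{W>h_p\}\big]\le9nK\omega_p^2e^{-h_p/(2\omega_p)}=\frac{9\omega_p^2}{4nK}.$$

Consequently, $\mathbb E\|\zeta^{(p)}\|_*^2\le8HK\rho h_p+72\omega_p^2$. This implies (20), because $\omega_p\le C\ell_T^2K\rho/N_p$ and $N_p\ge1$.

The right side of (20) is at most $C\ell_T^4K^2d^2\Psi_T$, and there are at most $C\ell_T$ groups. The triangle inequality in $L^2$ gives the first claim of the lemma. For a kept group, (19) gives $ns_p^2\le C\ell_T^3K^2d^2\Psi_T$. Summing over the kept groups gives the second claim. □

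### D. Proof of Theorem 1

Write $\delta(\theta)=F(\theta)-F^*$. The first inequality in (12) follows from (3).

*(a) Gradient growth.* We use the inequality

$$\|\nabla F(\theta)\|^2\le G^2+2M\delta(\theta).\tag{21}$$

If $L<\infty$, it holds with $(G^2,M)=(0,L)$.

It always holds with $(G^2,M)=(10d^2,2L_r)$. Indeed, $F-r$ is $d$-Lipschitz, so evaluating $F$ at $\theta-\nabla r(\theta)/L_r$ gives

$$\delta(\theta)\ge\frac{\|\nabla r(\theta)\|^2-2d\|\nabla r(\theta)\|}{2L_r}.$$

Thus $(\|\nabla r\|-d)^2\le d^2+2L_r\delta$. Since $\|\nabla F\|\le2d+\big|\|\nabla r\|-d\big|$, (21) follows.

Use the first pair in epochs with $T\ge T_1:=1024\Delta L/(\alpha^2\mu)$, and the second pair otherwise. In both cases $\eta M\le\alpha/4$.

By (21), the function $\sqrt{G^2+2M\delta}$ is $M$-Lipschitz and dominates $\|\nabla F\|$. Integration along a segment and Young's inequality give

$$\delta(\theta+v)\le\delta(\theta)+\sqrt{G^2+2M\delta(\theta)}\,\|v\|+\frac M2\|v\|^2\le\frac32\delta(\theta)+\eta G^2+\frac{\|v\|^2}{2\eta}.\tag{22}$$

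*(b) One epoch.* Put $\delta^\circ=\mathbb E\delta(\theta^\circ)$, $\delta_k=\mathbb E\delta(x_k)$ and $\delta^+=\frac1K\sum_{k=0}^{K-1}\delta_k$. Then $\delta^+$ is the expected gap of the epoch's output. Let $c_0=\mu\eta K=128/\alpha$.

If $a$ is exponential with mean one and $\Phi$ has a bounded continuous derivative on $[0,\infty)$, integration by parts gives $\mathbb E\Phi(a)-\Phi(0)=\mathbb E\Phi'(a)$. Apply this, conditionally on $x_{k-1}$ and $z_k$, to $\Phi(a)=F(z_k+e^{-\mu\eta a}(x_{k-1}-z_k))$. The result is

$$\delta_k-\delta_{k-1}=\mu\eta\,\mathbb E\langle\nabla F(x_k),z_k-x_k\rangle.\tag{23}$$

The data used in step $k$ are independent of $(x_k,z_k)$. Hence (3), (21) and (23) imply

$$\frac1K\sum_k\mathbb E\langle g_k,z_k-\theta^*\rangle\ge\alpha\delta^++\frac{\delta_{K-1}-\delta_{-1}}{c_0},\qquad\mathbb E\|g_k\|^2\le G^2+2M\delta_k+\frac{\kappa^2}{2\Delta m}.$$

Divide (11) by $2\eta K$. By (3), its two distance terms contribute at most $(4\delta^\circ+\delta_{K-1})/c_0$. The terms containing $\delta_{K-1}$ cancel, and $2\eta M\le\alpha/2$. We are left with

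$$\frac\alpha2\delta^+\le\frac{4\delta^\circ+\delta_{-1}}{c_0}+\eta G^2+\frac{c_0\kappa^2}{\mu mT}+\frac{c_0H}{\mu K^2}\Big(\frac32\mathbb E\|\zeta\|_*^2+n\sigma^2(\ln K+c_0)\Big).$$

By (22), $\delta_{-1}\le\frac32\delta^\circ+\eta G^2+\eta Hn\sigma^2/(2K^2)$. After multiplication by $2/\alpha$, the coefficient of $\delta^\circ$ is $11/128<1/8$. Lemma 4 now yields

$$\delta^+\le\frac18\delta^\circ+\frac C\mu\Big(E_T+\frac{d^2\Delta}T\mathbf 1\{T<T_1\}\Big),\qquad E_T=\frac{\kappa^2}{mT}+d^2\ell_T^7\Psi_T.\tag{24}$$

*(c) All epochs.* Let $T_0=2\Delta K_0\le CL_r\Delta/\mu$. When (24) is iterated up to the epoch of length $T$, the term from the epoch of length $T'$ receives weight $(T'/T)^3$.

The function $T\mapsto T^2E_T$ is nondecreasing, so the terms $E_{T'}$ contribute at most $2E_T$. The indicator terms contribute at most

$$\frac{d^2\Delta}{T^3}\sum_{T'\le\min\{T,T_1\}}T'^2\le\frac{4d^2\Delta}{3T}\min\Big\{1,\frac{T_1^2}{T^2}\Big\}.$$

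The initial gap contributes at most $\delta(\theta_0)(T_0/T)^3$.

The epoch of length $T$ ends at time $2\Delta+2T-T_0\in[T,2T]$. If it is the last one completed by time $t$, then $t/4<T\le t$ and $E_T\le16E_t$, which proves (12). If no epoch is complete, then $t\le2T_0$, and the last term of (12) already bounds $\delta(\theta_0)$. □

### E. Proof of Theorem 3

For the stated loss, $\theta^*=\frac d{\mu m}\sum_i\mathbb E_{\mathcal D_i}[\xi]$. We use Assouad's method [21], together with likelihood-ratio arguments of the kind found in [22], [23].

Suppose that problems indexed by $v\in\{\pm1\}^s$ have minimizers $(\varrho v,0)$. Suppose also that the observation laws have Kullback–Leibler divergence at most $1/4$ whenever two indices differ in one coordinate. By Pinsker's inequality, their total variation distance is below $1/2$. Under a uniform prior, each sign is then misidentified with probability at least $1/4$. Thus

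$$\max_v\mathbb E_v\|\hat\theta-\theta^*\|^2\ge s\varrho^2/4.\tag{25}$$

*(a) The statistical term.* Let every data-point be $\pm\mathbf e_1$ with mean $va\mathbf e_1$, where $v=\pm1$ and $a=1/(4\sqrt{mt})$. Here $\mathbf e_j$ is the $j$th coordinate vector. The divergence between the two laws of all the data is $mta\ln\frac{1+a}{1-a}\le3mta^2<1/4$. Then (25) gives the bound $d^2/(64\mu^2mt)$.

*(b) The privacy term.* Fix $p\in[m]$ and put

$$N=\sqrt p\,\epsilon_pt,\qquad a=\min\Big\{1,\frac1{4N}\Big\},\qquad s=\min\{n,\lfloor1/a\rfloor\}.$$

For $i\le p$, let $\xi=v_j\mathbf e_j$ with probability $a$ for each $j\le s$, and $\xi=0$ otherwise. For $i>p$, let $\xi=0$. Then $\varrho=dpa/(\mu m)$.

There are finitely many datasets up to time $t$. Dominate the conditional law of each message by its average over the sender's datasets, and group the resulting densities by sender. The transcript $o$ then has density $\prod_iq_i(o\mid\mathcal S^i)$ with respect to a common measure.

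By (2), the transcript laws have the same null sets. Almost surely under these laws, each $q_i$ is positive and changes by a factor of at most $e^{\epsilon_i}$ when one entry of $\mathcal S^i$ changes.

Averaging over the independent data shows that the transcript law $\mathbb P_v$ has density $\prod_i\bar q_{i,v}$, where $\bar q_{i,v}(o)=\mathbb E_vq_i(o\mid\mathcal S^i)$.

Let $v$ and $v'$ differ in one coordinate. For $i\le p$, the two laws of a data-point are at total variation distance $a$. Switching the law of one data-point therefore changes the average of $q_i$ by a factor of at most $1+a(e^{\epsilon_i}-1)\le e^{2a\epsilon_p}$. After $t$ such switches, $Z_i=\ln(\bar q_{i,v}/\bar q_{i,v'})$ satisfies

$$|Z_i|\le2a\epsilon_pt\le\frac1{2\sqrt p}.$$

The measure $e^{-Z_i}\mathbb P_v$ is the transcript law when only agent $i$'s distribution is switched. Hence $\mathbb E_ve^{-Z_i}=1$. Since $e^{-x}-1+x\le x^2$ for $|x|\le1$,

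$$\mathrm{KL}(\mathbb P_v\,\|\,\mathbb P_{v'})=\sum_{i\le p}\mathbb E_v\big[e^{-Z_i}-1+Z_i\big]\le\frac14.$$

Also, $sa^2\ge\min\{na^2,a/2\}\ge\frac1{16}\min\{1,1/N,n/N^2\}$. Thus (25) gives the lower bound

$$\frac{d^2}{64\mu^2}\cdot\frac{p^2}{m^2}\min\Big\{1,\frac1N,\frac n{N^2}\Big\}.$$

Maximizing over $p$ proves the claim for estimates computed from the transcript.

Finally, let $m\ge2$. For $p<m$, agent $m$'s data are identically zero and carry no information. The term $p=m$ in (4) is at most four times the term $p=m-1$. Restricting to $p<m$ therefore proves the last assertion. □
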